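# The Price of Universal Packet Scheduling: Speedup, Header Size and Lateness

Claude

*Autonomous unpublished manuscript*

## Abstract

No packet scheduler can replay every network-wide schedule from end-to-end information alone. This paper asks: *what does it cost to get around that impossibility?* On paths of at most $d$ hops, we consider three ways to pay: run the links $s$ times faster, add $b$ bits to each header, or let each packet's delay grow by a factor $K$. We also allow a fixed extra delay of $\tilde O(d)$ transmission times. For $b=d^\beta$ with $\beta<1$ and $K=d^\kappa$, we prove that the threshold speedup for local schedulers, as $d$ grows, is exactly

$$s=1+\frac1{\beta+\kappa}.$$

Above the threshold, one deadline-based scheduler replays every schedule on every network. Below it, there are (very large) networks on which every local scheduler delivers a constant fraction of the packets late. In particular, replay with $K=1$ takes $d^{\min\{1,\,1/(s-1)\}\pm o(1)}$ extra header bits. Headers must be nearly linear in the path length up to speedup two, and can be polynomially shorter beyond it.

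## 1 Introduction

Networks use many packet scheduling algorithms, each built for its own objective. Mittal, Agarwal, Ratnasamy and Shenker [1] asked whether one algorithm could stand in for all of them. They call a scheduler *universal* (a UPS) if it can deliver every packet by the time that any other scheduler would have.

The answer depends on what the header says. If it lists the packet's original transmission time at every hop, a UPS exists. If it is computed only from the path and the end-to-end times, none exists. Least Slack Time First (LSTF) handles two congestion points per packet, and nothing handles three. Two of the questions left open in [1] concern the space between these results: how little header information is enough, and how many packets must be late, and by how much?

These questions matter because a network designer has more options than the exact model allows. Links can be overprovisioned, and some lateness may be tolerable. If a little of either removed the impossibility, it would be a technicality. If no reasonable amount did, it would be a real limit on fixed scheduling mechanisms.

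We determine the exchange rate between these resources as the path length $d$ grows. Allowing a fixed extra delay of $\tilde O(d)$ transmission times, and for polynomially sublinear header size $b$, it is

$$bK=d^{\,1/(s-1)\pm o(1)}.$$

Header bits and lateness are thus interchangeable, and the speedup sets the exponent.

We give the model and results in §2, discuss related work in §3, and list open questions in §4. The appendix contains complete proofs.

## 2 Theory: Replaying with Extra Resources

### 2.1 Definitions and Overview

**Network Model:** We use the store-and-forward model of [1]. There are finitely many packets and no drops. Packet $p$ enters at time $i(p)$ and follows $path(p)$, a sequence of at most $d$ distinct nodes. Packet sizes, link rates and propagation delays are arbitrary. The unit of time is the largest transmission time of a packet at a node.

A *viable schedule* is any execution in which each node transmits one packet at a time, without preemption. We write $o(p)$ for the end of $p$'s last transmission in this original schedule.

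**Local Schedulers:** In the replay, $p$ starts with a header containing $i(p)$, $o(p)$, $path(p)$ and $b$ further bits, called *advice*. The advice may depend on the entire original schedule. The scheduler is *black-box* if $b=0$.

Nodes know the topology and the time. They may keep unlimited state, rewrite and extend headers, idle, preempt, and share random coins. The one restriction is locality: a node learns about the traffic only from the packets that reach it.

**Relaxed Replay:** With *speedup* $s$, transmission times are divided by $s$ and propagation delays are unchanged. Given a *stretch* $K\ge1$ and an *offset* $\Delta\ge 0$, packet $p$ is *on time* if it exits by

$$i(p)+K\,(o(p)-i(p))+\Delta .$$

The exact replay of [1] is the case $s=K=1$, $\Delta=0$. When $K=1$, holding early packets at the egress reproduces the original output process shifted by $\Delta$.

### 2.2 Theoretical Results

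Hidden constants below depend only on $s$, $\beta$ and $\kappa$.

**Existence of a UPS above the threshold:**

**Theorem 1.** *Fix $0\le\beta<1$, $\kappa\ge0$ and $s$ with $(s-1)(\beta+\kappa)>1$. For all large $d$, there is a deterministic, nonpreemptive local scheduler with speedup $s$ and $O(d^\beta+\log d)$ advice bits with the following property. On every network and every viable schedule, all packets are on time for $K=d^\kappa$ and $\Delta=O(d\log^2d)$. For every fixed $s>1$, the same holds with $K=1$ and $O(d\log d)$ advice bits.*

*Each of these schedulers has a randomized variant that computes a packet's advice from that packet's own original times, and delivers each packet on time with probability at least $1-1/d$. For $\beta=0$ this variant is black-box.*

(Proof in Appendix B.)

**Nonexistence of a UPS below the threshold:**

**Theorem 2.** *Fix $0\le\beta<1$, $\kappa\ge0$ and $s\ge1$ with $(s-1)(\beta+\kappa)<1$. There is $c>0$ such that, for all large $d$ and every $\Delta\ge0$, some network and distribution over viable schedules have the following property. Under every local scheduler with speedup $s$ and at most $d^\beta$ advice bits, the expected fraction of packets that are late for stretch $K=d^\kappa$ and offset $\Delta$ is at least $c$. The network has unit transmission times and no propagation delays.*

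(Proof in Appendix C.)

**Key Results:** Fix $s>1$ and take $\Delta=d\log^3d$. Letting $\beta$ and $\kappa$ approach the threshold from both sides gives the following.

*1.* The least advice that replays every schedule with $K=1$ is $d^{1\pm o(1)}$ bits if $s\le2$, and $d^{1/(s-1)\pm o(1)}$ bits if $s>2$.

*2.* The least stretch that a randomized black-box scheduler can guarantee to each packet, with probability $1-1/d$, is $d^{1/(s-1)\pm o(1)}$.

*3.* Advice of $d^{o(1)}$ bits does not improve that exponent. This covers LSTF and simple priorities under *any* rule for initializing a field of that size, even a rule that knows all future traffic.

**Main Takeaway:** *Up to a fixed offset, constant speedup gives universality with headers of $d^\varepsilon$ bits, for any $\varepsilon>0$. No constant speedup gives it with a few logarithmic-size fields.*

**Intuition:** Take a packet with original delay $W$. Its header can describe its trajectory to within about $W/b$, and it may finish about $KW$ late. So we may displace it in time by any amount between these two, a range of $\log(bK)$ binary scales. We pick one scale at random. Each scale then carries a load of only $1/\log(bK)$ at any moment.

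Now look at a time interval at one node. Packets displaced by much less than its length load it no more than they did originally. Packets displaced by much more than $d$ times its length can afford to wait it out at every hop. About $\log d$ scales lie in between, so the total load is $1+\log d/\log(bK)$.

For the converse, we build nodes at which packets displaced at $\log d$ different scales all collide. A scheduler could escape these collisions by hardly displacing packets at all. We rule that out by making it guess, more often than its advice allows, which packet of a small group is urgent.

## 3 Related Work

The model and the questions come from [1], whose theorems concern exact replay at the original speed. Later work studies the expressiveness of programmable schedulers within a switch [2, 3]. Speedup two suffices for a single switch to emulate output queueing [4], and emulation up to a fixed offset appears in [5]. Comparing against a slower optimum is the resource augmentation of [6]. We know of no earlier trade-off between speedup and header information for network-wide replay.

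Leighton, Maggs and Rao [7] used random delays and the local lemma to route packets with a common deadline. Haeupler et al. [8] give deterministic local rules that are polylogarithmically competitive for completion time. Andrews and Zhang [9] meet individual delay requirements up to a factor that depends on the rates and the network size. Other work maximizes the number or weight of packets that meet their deadlines [10, 11].

Our scheduler builds on the protocols of [12, 13], which give each packet a random first deadline and evenly spaced later ones. Our addition is the random choice of scale, which produces the exact exponent. The lower bound uses an entropy argument of the kind used for online algorithms with advice [14], copies of a network that look alike locally [15], and universal hashing [16].

## 4 Open Questions and Future Work

**Removing the Offset:** Theorem 2 holds for every $\Delta$, including zero, but Theorem 1 uses $\Delta=O(d\log^2 d)$. *Is the threshold the same when $\Delta=0$?*

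**Small Networks:** Our results are asymptotic in $d$, and the networks in Theorem 2 have size exponential in a power of $d$. *What is the threshold on networks of polynomial size, or on fat-trees?*

**Incorporating Feedback:** In our model, information moves only with the packets. *Can control messages sent upstream lower the threshold?*

## References

[1] R. Mittal, R. Agarwal, S. Ratnasamy, S. Shenker. Universal Packet Scheduling. HotNets 2015, arXiv:1510.03551. Extended version in NSDI 2016.

[2] A. Sivaraman et al. Programmable Packet Scheduling. arXiv:1602.06045.

[3] A. Mohan et al. Formal Abstractions for Packet Scheduling. arXiv:2211.11659.

[4] S.-T. Chuang, A. Goel, N. McKeown, B. Prabhakar. Matching Output Queueing with a Combined Input/Output-Queued Switch. *IEEE JSAC*, 1999.

[5] S. Iyer, N. McKeown. Analysis of the Parallel Packet Switch Architecture. *IEEE/ACM Trans. Netw.*, 2003.

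[6] B. Kalyanasundaram, K. Pruhs. Speed Is as Powerful as Clairvoyance. *JACM*, 2000.

[7] F. T. Leighton, B. Maggs, S. Rao. Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps. *Combinatorica*, 1994.

[8] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein, G. Zuzic. Polylog-Competitive Deterministic Local Routing and Scheduling. arXiv:2403.07410.

[9] M. Andrews, L. Zhang. Packet Routing with Arbitrary End-to-End Delay Requirements. STOC 1999.

[10] H. Deng, T. Zhao, I-H. Hou. Online Routing and Scheduling with Capacity Redundancy for Timely Delivery Guarantees in Multihop Networks. *IEEE/ACM Trans. Netw.*, 2019.

[11] C. Tsanikidis, J. Ghaderi. Near-Optimal Packet Scheduling in Multihop Networks with End-to-End Deadline Constraints. arXiv:2310.19077.

[12] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, J. Kleinberg. Universal-Stability Results and Performance Bounds for Greedy Contention-Resolution Protocols. *JACM*, 2001.

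[13] M. Andrews, A. Fernández, A. Goel, L. Zhang. Source Routing and Scheduling in Packet Networks. arXiv:cs/0203030.

[14] Y. Emek, P. Fraigniaud, A. Korman, A. Rosén. Online Computation with Advice. *Theor. Comput. Sci.*, 2011.

[15] D. Angluin. Local and Global Properties in Networks of Processors. STOC 1980.

[16] J. L. Carter, M. Wegman. Universal Classes of Hash Functions. *JCSS*, 1979.

[17] N. Alon, J. Spencer. *The Probabilistic Method*. Wiley.

# Appendix

## A Notations

Logarithms are base two. A *dyadic interval* has the form $[vg,(v+1)g)$, with $v$ an integer and $g$ a power of two. A *hop* is a visit of a packet to a node, and its *work* is its original transmission time. We use three facts.

- **Work bound.** The hops at one node whose original start times lie in an interval of length $\ell$ have total work at most $\ell+1$.
- **Chernoff bound.** If $X$ is a sum of independent variables in $[0,1]$ and $0<\varepsilon\le1$, then $\Pr[X>(1+\varepsilon)\mathbb EX+\lambda]\le e^{-\varepsilon\lambda}$. This follows from $\mathbb Ee^{\varepsilon X}\le e^{\varepsilon(1+\varepsilon)\mathbb EX}$.
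- **Local lemma** [17]. Consider finitely many events determined by independent variables. Let $\deg E$ count the other events that share a variable with $E$. If $0<\chi<1$ and $\Pr[E]\le\chi(1-\chi)^{\deg E}$ for all $E$, then with positive probability none occurs.

Other symbols are local to each appendix.

## B Existence of a UPS above the Threshold

### B.1 From Plans to Deadlines

Let $\gamma>0$ satisfy $s>1+1/\gamma$, and let $N=(\gamma+o(1))\log d$ be an integer. Fix a small $\varepsilon$ with $1/\varepsilon$ a power of two. Constants in $O(\varepsilon)$ are absolute. Let $H$ be the least power of two that is at least $2d/\varepsilon$. Let $\delta_0=\Theta(\log^2d)$ be a power of two, with a sufficiently large hidden constant, and put $g_0=H\delta_0=O(d\log^2d)$.

For hop $j\ge1$ of packet $p$, let $\pi_j$ be the total propagation delay before it. Let $t_j$ be its original start time minus $\pi_j$. The $t_j$ increase and lie in $[i(p),\bar o)$, where $\bar o$ is $o(p)$ minus the path's propagation delay.

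A *plan* for $p$ gives each hop a *cell* $[c_j,c_j+g_j)$, where $c_j\ge i(p)$ and $g_j\ge g_0$ is a power of two. For consecutive hops we require either $c_{j+1}\ge c_j+g_j$, or both $g_{j+1}=g_j$ and $c_{j+1}\ge c_j$.

**Algorithm:** The header describes a plan and a *shift* $u\in\{0,\dots,H-2d-1\}$. With $\delta=g_j/H$, the *frame* of hop $j$ is the first dyadic interval of length $\delta$ inside

$$\pi_j+c_j+\big[(u+2j-2)\delta,\ (u+2j)\delta\big).$$

Whenever a node is free, it considers the packets whose frames have begun and starts one whose frame ends first.

A packet that completes a hop within its frame reaches the next node by the start of the next frame. Also, each frame lies inside its cell translated by $\pi_j$.

**Lemma 1.** *Suppose the packets draw plans independently, each from $d^{O(1)}$ possibilities, so that:*

*(P1) $t_j$ is always within distance $2g_j$ of its cell.*

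*(P2) For every node, time $x$ and length $g$, consider the hops at that node whose cell has length $g$ and contains $x-\pi_j$. Their expected total work is at most $(1+O(\varepsilon))g/N$ if $g>g_0$, and at most $(1+O(\varepsilon))g$ if $g=g_0$.*

*Then for some choice of these plans and of shifts, every hop is completed within its frame.*

**Proof.** *Step 1: the load of a frame.* Draw the shifts uniformly and independently. Fix a node and a dyadic interval $I$ of length $\delta\ge\delta_0$. A hop can receive frame $I$ only if its translated cell has length $H\delta$ and contains $I$. It then does so for at most one of its $H-2d\ge(1-\varepsilon)H$ shifts. By (P2), the expected work with frame $I$ is at most

$$(1+O(\varepsilon))\,\delta/N\quad\text{if }\delta>\delta_0,\qquad (1+O(\varepsilon))\,\delta\quad\text{if }\delta=\delta_0. \tag{1}$$

We show that the actual work can satisfy (1) everywhere, with a larger constant. For $k\ge0$, consider the hops at this node that have work in $(2^{-k-1},2^{-k}]$ and can receive frame $I$. Let $n_k$ be their number, and $X_k$ the work of those that do receive it. By (P1), their original start times lie in a common interval of length $6H\delta$. The work bound gives $\sum_kn_k2^{-k}\le14H\delta$.

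When $n_k>0$, define the bad event

$$X_k>(1+\varepsilon)\mathbb EX_k+\varepsilon2^{-k}(n_k/H+\delta)/N .$$

By the Chernoff bound, its probability is at most $\exp(-\varepsilon^2(n_k/H+\delta)/N)$.

Each packet affects at most $D=d^{O(1)}$ bad events. Put $\chi=\varepsilon^2/(2HND)$, and choose $\delta_0$ so that $e^{-\varepsilon^2\delta_0/N}\le\min(\chi,d^{-2})$. The probability above is then at most

$$\chi e^{-2\chi n_kD}\le\chi(1-\chi)^{n_kD}.$$

The local lemma gives an outcome with no bad event. The additive errors sum over $k$ to at most $16\varepsilon\delta/N$, so (1) holds for the actual work.

*Step 2: the load of an interval.* Let $J$ be a dyadic interval of length $\ell\ge\delta_0$. Consider the hops at one node whose frames lie in $J$. Their cells have length at most $H\ell$.

First take those with cell length at most $\max(g_0,\varepsilon\ell)$. If $\varepsilon\ell\ge g_0$, then by (P1) they originally started within $3\varepsilon\ell$ of $J$, and the work bound applies. Otherwise their frames all have length $\delta_0$, and (1) applies. Either way their work is at most $(1+O(\varepsilon))\ell$.

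At most $\log(H/\varepsilon)$ cell lengths remain. By (1), each contributes at most $(1+O(\varepsilon))\ell/N$. For small $\varepsilon$ and large $d$, the total is therefore at most

$$(1+O(\varepsilon))\Big(1+\frac{\log(H/\varepsilon)}N\Big)\ell\ \le\ s\ell-1. \tag{2}$$

The bound $s\ell-1$ extends to every interval whose endpoints are multiples of $\delta_0$, since each frame inside it lies in one of its maximal dyadic subintervals.

*Step 3: no frame is missed.* Suppose otherwise, and let $z$ be the earliest end of a missed frame. At a node where this happens, call a hop *due* if its frame ends by $z$. The packet of every due hop is present when its frame begins, because its previous frame ended before $z$.

Let $x$ be the latest start of a due frame such that all due hops with earlier frame starts are complete by time $x$. Throughout $[x,z)$, some due hop is unfinished and its frame has begun. So, apart from finishing one earlier transmission, the node spends all of $[x,z)$ on hops with frames inside $[x,z)$. It does not finish them, so their work exceeds $s(z-x)-1$. This contradicts (2). ∎

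**Randomized variant:** Let each packet simply draw its plan and shift. When a frame begins, the node checks (1) for the packets that hold it. If the check fails, it demotes them to the lowest priority for the rest of their paths. Steps 2 and 3 apply to the remaining hops.

Given $p$'s own choices, the Chernoff bound shows that each of its frames fails the check with probability at most $e^{-\varepsilon^2\delta_0/N}\le d^{-2}$. (Its own work is at most $1\le\varepsilon\delta_0/N$.) So $p$ meets all its frames with probability at least $1-1/d$.

It remains to construct the plans. The random choices below, together with the shift, take $O(\log d)$ bits to write down.

### B.2 Plans with Stretch ($\kappa>0$)

Put $W=o(p)-i(p)$, $F=\lceil d^\beta/\log d\rceil$ and $N=\lfloor\log(\varepsilon FK/2)\rfloor$. Thus $\gamma=\beta+\kappa$.

Round each $t_j$ down to a value $\hat t_j$ of the form $i(p)+vW/F$, with $v\in\{0,\dots,F-1\}$. Draw $g'$ uniformly from the $N$ smallest powers of two that are at least $W/(\varepsilon F)$. Put $g=\max(g',g_0)$, and give hop $j$ the cell $[\hat t_j,\hat t_j+g)$.

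Since $0\le t_j-\hat t_j<\varepsilon g$, (P1) holds. A cell of length $g$ can contain $x-\pi_j$ only if the hop originally started in $(x-g,x+\varepsilon g)$. Each length above $g_0$ has probability at most $1/N$. The work bound now gives (P2).

Since $g'\le KW/2$ and $K\ge2$, the packet exits by $o(p)+g\le i(p)+KW+g_0$. The advice lists how many hops have each of the $F$ rounded values, which takes $O(d^\beta+\log d)$ bits. If $\beta=0$, then $F=1$ and every $\hat t_j$ equals $i(p)$. The first node can then draw the plan itself, so the randomized variant is black-box.

### B.3 Plans without Stretch ($\kappa=0$)

Here the cells must shrink near both ends of the packet's lifetime. Put $M=N/\varepsilon$, and let $G$ be the least power of two that is at least $\bar o-i(p)+2g_0$. Draw three values uniformly and independently:

- $\theta$ from the multiples of $\varepsilon G/2^{M+N+3}$ in $[0,G)$;
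- $g^*$ from $\{G/2^4,\dots,G/2^{M+3}\}$;
- $r$ from $\{1,\dots,N\}$.

A *grid interval* is a dyadic interval translated by $\theta$. Let $z_0$ and $z_1$ be the first points of $\theta+g_0\mathbb Z$ at or after $i(p)$ and $\bar o+g_0$, respectively. Every $t_j+g_0$ lies in $[z_0,z_1)$, an interval of length at most $G$.

If $g^*>g_0$, take as *end cells* the first and last grid intervals of length $g^*$ inside $[z_0,z_1)$. They are distinct, because $z_1-z_0>G/2-2g_0>6g^*$. The *middle* is the interval between them. If $g^*\le g_0$, there are no end cells and the middle is $[z_0,z_1)$.

Split the middle into its maximal grid intervals. Their lengths lie between $\max(g^*,g_0)$ and $G$, and each length occurs at most twice. Cut each one, of length $\ell$ say, into equal *inner cells* of length $\max(g_0,\ell/2^r)$. Hop $j$ gets the cell containing $t_j+g_0$, or the nearer end cell if no cell contains it. This is a plan, and it satisfies (P1).

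To check (P2), fix a hop and let $y=|x-\pi_j-t_j-g_0|$.

*Inner cells.* Given $\theta$ and $g^*$, at most one value of $r$ gives the hop an inner cell of a specified length $g>g_0$. That cell must be the grid interval of length $g$ containing $t_j+g_0$. For every possible cell length $g$, the value $\theta\bmod g$ is uniform on a lattice of spacing at most $\varepsilon g$. So this grid interval contains $x-\pi_j$ with probability at most $1-y/g+\varepsilon$ if $y<g$, and with probability zero otherwise.

Let $V(v)\le2v+1$ be the work of the hops at the node with $y<v$. Weighted by work, these probabilities sum to at most

$$\int_0^1V(vg)\,dv+\varepsilon V(g)\le(1+O(\varepsilon))g .$$

For $g>g_0$, the choice of $r$ supplies the factor $1/N$.

*End cells.* These require $g^*=g>g_0$ and $y\le2g$. They add at most $(4g+1)/M=O(\varepsilon)g/N$. This proves (P2).

All cells end by $z_1<\bar o+2g_0$, so the packet exits by $o(p)+2g_0$. There are $O(2^N\log d)$ cells, and a node can compute them from the header and the random choices.

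For the first claim of Theorem 1, take $N=\lfloor\log(d^\beta/\log^2d)\rfloor$, so that $\gamma=\beta$. Listing the number of hops in each cell takes $O(d^\beta)$ bits. For the second, take $N=\lceil\gamma\log d\rceil$ with any $\gamma>1/(s-1)$. Listing the cell of each hop takes $O(d\log d)$ bits. This completes the proof of Theorem 1. ∎

## C Nonexistence of a UPS below the Threshold

### C.1 The Construction

**Parameters:** For an integer $R$, put

$$f=\lfloor\beta(R+2)\rfloor+1,\qquad n=f+\lfloor\kappa(R+2)\rfloor+2,\qquad \gamma=\frac{(s-1)n}R+\frac s{R-f}.$$

As $R$ grows, $\gamma$ tends to $(s-1)(\beta+\kappa)<1$. Fix $R$ with $f<R$ and $\gamma<1$. Then fix integers $A$ and $m$, and a power of two $q$, so large that with $A'=A+R+n$,

$$\frac sm+\frac{A'}A\cdot\frac q{q-1}\cdot\gamma<1. \tag{3}$$

The only growing parameter is a power of two $\Lambda$. Our paths will have $d_0=\Theta(\Lambda^{R+2})$ hops, and we take the largest $\Lambda$ with $d_0\le d$. Put $B=\Lambda^f$. Then $b=o(B)$, and $KB\le\Lambda^{n-1}$ for large $d$. All estimates below are uniform in $\Delta$.

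**Blocks and levels:** Let $w_\lambda=\lceil Kd+\Delta\rceil\,\Lambda^\lambda$ for integers $\lambda\ge0$. A *$\lambda$-block* is an interval $[vw_\lambda,(v+1)w_\lambda)$ with $v$ an integer. Let $\mathrm{lev}(\theta,\tau)$ be the least $\lambda$ for which the times $\theta$ and $\tau$ share a $\lambda$-block. For $\lambda\ge 1$, write $\theta[\lambda]=\lfloor\theta/w_{\lambda-1}\rfloor\bmod\Lambda$. We identify these digits with the elements of the field $\mathbb F_\Lambda$.

**Patterns:** Fix a surjective $\mathbb F_2$-linear map $\psi:\mathbb F_\Lambda\to\mathbb F_q$. A *pattern* is a tuple $(\xi,\varphi_1,\dots,\varphi_R)\in\mathbb F_\Lambda\times\mathbb F_q^R$. A *base* is an integer $a\in\{1,\dots,A'\}$.

Given a pattern and a base, the *type* of a time $\theta$ is the largest $y\in\{1,\dots,R\}$ with $\psi(\xi\cdot\theta[a+y])\ne\varphi_y$. The type is $0$ if there is no such $y$. It is constant on each $a$-block.

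**Observation 1.** *Fix a base $a$. Exactly $\Lambda$ patterns give a time $\theta$ type $0$. If $\mathrm{lev}(\theta,\tau)\le a$, all of them give $\tau$ type $0$. If $\mathrm{lev}(\theta,\tau)=a+y$ with $1\le y\le R$, exactly $(1-1/q)\Lambda$ of them give $\tau$ type $y$.*

Indeed, each $\xi$ determines one such pattern. In the last case, the digits of $\theta$ and $\tau$ agree above position $a+y$ and differ at that position. So $\tau$ has type $y$ exactly when $\psi(\xi\cdot(\theta[a+y]-\tau[a+y]))\neq0$.

**Packets:** There are $A$ *ordinary classes* $k\in\{R+1,\dots,R+A\}$ and one *rigid class*, written $*$. Let $T=w_{A'+R+1}$. For every class and every integer $t\in[0,T)$, a *family* of $m$ packets enters at time $t$.

The network is layered, and every packet visits one node per layer. We describe each layer by saying which packets share a node. Any packet not mentioned has a node to itself.

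The layers form *stages* $j=0,\dots,B-1$, followed by one exit layer. A family's *reference times* are $\tau_j=t+jmw_k$ in class $k$, and $\tau_j=t$ in the rigid class. For each family and stage, one of the $m$ packets is chosen to be *urgent*, uniformly and independently. A stage has three parts:

1. $\Lambda^{R+1-f}$ *open rounds*.
2. One *bottleneck* layer. For each ordinary class $k$ and each $k$-block, all class-$k$ packets with $\tau_j$ in that block share a node. Each such node that is used has $mw_k$ packets.
3. $\Lambda^{R+1-f}$ *hidden rounds*.

A *team* contains one packet from each family. An open round has $m$ teams, the $r$th consisting of the $r$th packet of every family. A hidden round has one team, the urgent packets of the stage.

A round has one layer for each choice of a team, a base, a pattern and an *assignment* $(k_1,\dots,k_R)$ of ordinary classes. Put $k_0=*$. The layer has one shared node. For each $y\in\{0,\dots,R\}$, this node receives the team members of class $k_y$ whose reference time $\tau_j$ has type $y$.

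A round has $\Theta(\Lambda)$ layers, so $d_0=\Theta(\Lambda^{R+2})$ as promised.

**Original schedule:** We give each packet a nondecreasing sequence of integer *nominal times*, one per layer. A packet with nominal time $\tau$ in layer $\ell\in\{0,\dots,d_0-1\}$ is transmitted during $[\tau+\ell,\tau+\ell+1)$.

In stage $j$ the nominal time is $\tau_j$, with one exception. From the bottleneck to the end of the stage, the non-urgent packets of a class-$k$ family have nominal times $\tau_j+w_k,\dots,\tau_j+(m-1)w_k$. In the exit layer the nominal time is $\tau_B$.

Packets that share a node have distinct nominal times. At a bottleneck this is immediate. In a round, each time has one type, which selects one class and hence at most one team member. So the schedule is viable. The output time $o(p)=\tau_B+d_0$ does not depend on the urgent choices.

**Hiding the urgent packets:** So far, a node could identify urgent packets by comparing future paths. To prevent this, number the families by $g\in\mathbb Z_\Gamma$, where $\Gamma=(A+1)T$. Take one copy of the system for each $z=(z_0,\dots,z_{B-1})\in\mathbb Z_\Gamma^B$, with independent urgent choices for all families. Just after the bottleneck of stage $j$, every family numbered $g$ moves from its current copy to the one obtained by adding $g$ to coordinate $j$.

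Each copy always holds exactly one family of each number. We form the sharing groups within each copy as above, so the schedule remains viable.

Finally, each layer of each copy has a pool of $m\Gamma$ nodes. Its groups, including singletons, are placed on these nodes by a uniformly random injection, independently of everything else. All nodes in consecutive layers are linked. Thus the network is fixed and only the schedule is random.

### C.2 Main Proof

By fixing its coins, we may assume that the scheduler is deterministic. A packet's *level* in a round of stage $j$ is $\mathrm{lev}(\theta,\tau_j)$, where $\theta$ is the time at which it reaches the round's first layer in the replay. Averaging also over the random schedule, define:

- $\mu_k(\lambda)$: the probability that a random class-$k$ packet has level $\lambda$ in a random open round;
- $\mu'_k(\lambda)$: the probability that the urgent packet of a random class-$k$ family has level $\lambda$ in a random hidden round;
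- $\eta_k$: the probability that a random class-$k$ packet is late.

We write $\mu_k(\le\lambda)$ for cumulative probabilities. The following three lemmas are proved in C.3 and C.4.

**Lemma 2 (Levels are bounded).** *We have $\mu_*(\le1)\ge1-\eta_*-o(1)$. For each ordinary class, $\mu_k(\le k+n)\ge1-\eta_k-o(1)$.*

**Lemma 3 (Different levels collide).** *Fix a base $a$, an assignment, and a set $Y\subseteq\{1,\dots,R\}$ with $k_y\le a+R-f$ for all $y\in Y$. Then*

$$\mu_*(\le a)+\Big(1-\frac1q\Big)\sum_{y\in Y}\mu_{k_y}(a+y)\le s+o(1).$$

*The same holds for $\mu'$.*

**Lemma 4 (Low levels force a guess).** *For each ordinary class, $\mu'_k(k+1)\ge\mu_k(\le k)-s/m-o(1)$.*

*Step 1: levels from $k+1$ to $k+n$.* For $1\le y\le R$ and $0\le v<n$, put

$$x(y,v)=1+\Big\lfloor\frac{(y-1)n+v}R\Big\rfloor .$$

Each value in $\{1,\dots,n\}$ is taken by exactly $R$ pairs $(y,v)$. Since $n\ge f$ and $(R-y+1)(R-f)\ge0$,

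$$\frac{(y-1)n}R\ge\frac{(y-1)f}R\ge y-1+f-R.$$

Hence $x(y,v)\ge y+f-R$.

For each base $a$ and each $v$, apply Lemma 3 with $k_y=a+y-x(y,v)\le a+R-f$. If this number is not an ordinary class, choose $k_y$ arbitrarily and leave $y$ out of $Y$.

Add these $nA'$ inequalities. For every ordinary class $k$ and every pair $(y,v)$, the number $a=k+x(y,v)-y$ is a base. So each term $\mu_k(k+x)$ with $1\le x\le n$ occurs $R$ times. Using Lemma 2 for the rigid class, we get

$$\Big(1-\frac1q\Big)R\sum_k\sum_{x=1}^n\mu_k(k+x)\le nA'(s-1+\eta_*)+o(1). \tag{4}$$

*Step 2: levels up to $k$.* For each base $a$, apply Lemma 3 to $\mu'$ with $k_y=a+y-1$ for $y\le R-f$. Leave out the other indices, and those for which this is not an ordinary class. In the sum over $a$, each term $\mu'_k(k+1)$ occurs $R-f$ times. So

$$\Big(1-\frac1q\Big)(R-f)\sum_k\mu'_k(k+1)\le A's+o(1). \tag{5}$$

*Step 3: combining.* By Lemmas 2 and 4, together with (4) and (5),

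$$1-\frac1A\sum_k\eta_k\ \le\ \frac sm+\frac{A'}A\cdot\frac q{q-1}\Big(\gamma+\frac nR\,\eta_*\Big)+o(1).$$

By (3), $\eta_*+\sum_k\eta_k$ is therefore at least a positive constant. All $A+1$ classes have the same number of packets, so Theorem 2 follows. ∎

### C.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Consider an on-time packet of class $k$ that enters at time $t$. All its replay and reference times lie in

$$[\,t,\ t+K(Bmw_k+d)+\Delta\,].$$

This interval has length $O(w_{k+n-1})$. Since $T$ is a multiple of $w_{k+n}$, it lies within one $(k+n)$-block for all but an $O(1/\Lambda)$ fraction of the values of $t$. For a rigid packet the interval has length at most $w_0$, and the same argument applies to $1$-blocks. ∎

**Proof of Lemma 3.** Call a packet *steady* in a round if it enters and leaves the round within one $a$-block.

Fix an outcome, a copy, a round and a team. The team has $T$ packets of each class. Let $Z_0$ count its steady rigid packets of level at most $a$. Let $Z_y$ count its steady class-$k_y$ packets of level $a+y$.

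Consider this team's shared nodes for the given base and assignment, one for each pattern. Count the transmissions at these nodes that take place entirely within an $a$-block of type $0$. By Observation 1, there are at least

$$\Lambda Z_0+\Big(1-\frac1q\Big)\Lambda\sum_{y\in Y}Z_y .$$

All the blocks involved lie in $[0,(1+o(1))T)$. Each block has type $0$ for $\Lambda$ patterns, and a node can complete at most $sw_a$ transmissions within it. Therefore

$$Z_0+\Big(1-\frac1q\Big)\sum_{y\in Y}Z_y\le(s+o(1))T .$$

It remains to remove the steadiness condition. Take a rigid packet, or one of class $k\le a+R-f$. Its reference times span at most $mw_{a+R}$. So the rounds in which its level is at most $a+R$ all begin within a fixed set of $O(\Lambda^R)$ $a$-blocks. At most one round in which it is not steady can begin in each block.

There are $\Lambda^{R+1}$ open rounds and as many hidden rounds. For each family, the exceptional rounds are thus an $O(1/\Lambda)$ fraction of either kind. Averaging proves both claims. ∎

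### C.4 Proof of Lemma 4

Fix a family $X$ of an ordinary class $k$, and a stage $j$. Let $I$ be the $k$-block containing $\tau_j$. Call a packet *close* in this stage if it has level at most $k$ in some open round of the stage. Let $S(X,j)$ be the set of close packets of $X$ that leave the bottleneck at or after the end of $I$. For rigid families, put $S(X,j)=\emptyset$.

*Step 1: most close packets lie in $S$.* A close packet outside $S$ receives all of its bottleneck service during $I$. This can happen for at most $sw_k$ of the $mw_k$ packets at that node. Averaging over class-$k$ families and stages gives

$$\mathbb E|S|/m\ge\mu_k(\le k)-s/m. \tag{6}$$

*Step 2: $S$ is nearly independent of the urgent choice.* Let $\sigma_j(X)$ be the index of the urgent packet of $X$ in stage $j$. A *$j$-cone* $Q$ is the set of families whose starting copies have given coordinates $z_j,\dots,z_{B-1}$. Let $\mathrm{adv}(Q)$ be their advice. Let $V_j(Q)$ consist of their complete paths and their urgent choices in stages before $j$. We need two facts.

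*(i) For $X\in Q$, the set $S(X,j)$ is determined by $\mathrm{adv}(Q)$ and $V_j(Q)$.* Up to and including the bottleneck of stage $j$, no move has changed the coordinates $j,\dots,B-1$. So in these layers the packets of $Q$ share nodes only with each other. The claim follows from locality.

*(ii) The vector $\sigma_j(Q)$ is independent of $V_j(Q)$.* Condition on all urgent choices. Up to and including the bottleneck of stage $j$, the sharing groups depend only on choices from earlier stages.

After that bottleneck, distinct families of $Q$ are always in distinct copies. Those with different numbers differ in coordinate $j$. Those with the same number started in different copies and make the same moves.

In each later layer, the packets of one family form either one group or $m$ different groups, and which case applies does not depend on the urgent choices. The injections are independent and uniform. So the law of $Q$'s paths does not depend on the urgent choices of stage $j$ or later, which proves (ii).

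Write $\mathbb H$ for entropy and $\mathbb I$ for mutual information. For $0\le j\le B$, define

$$\Phi_j=\sum_{j\text{-cones }Q}\mathbb H\big(\mathrm{adv}(Q)\mid V_j(Q)\big).$$

Every $(j+1)$-cone $Q'$ is a disjoint union of $j$-cones $Q$, and $V_{j+1}(Q')$ determines each $V_j(Q)$ and $\sigma_j(Q)$. Entropy is subadditive, and conditioning does not increase it. Hence

$$
\begin{aligned}
\Phi_j-\Phi_{j+1}&\ge\sum_Q\mathbb I\big(\mathrm{adv}(Q);\sigma_j(Q)\mid V_j(Q)\big)\\
&=\sum_Q\mathbb I\big(\mathrm{adv}(Q),V_j(Q);\sigma_j(Q)\big)\\
&\ge\sum_X\mathbb I\big(S(X,j);\sigma_j(X)\big).
\end{aligned}
$$

The equality uses (ii). The last line uses (i) and the independence of the $\sigma_j(X)$.

Now $\Phi_B\ge0$, and $\Phi_0$ is at most $bm$ times the number of families. So the average of $\mathbb I(S;\sigma)$ over families and stages is at most $bm/B=o(1)$. It remains $o(1)$ within each class, since the number of classes is constant.

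If $\sigma$ were independent of $S$, the urgent packet would lie in $S$ with probability $\mathbb E|S|/m$. By Pinsker's inequality, the true probability differs from this by at most $\sqrt{\mathbb I(S;\sigma)}$. With Jensen's inequality and (6), a random class-$k$ family and stage satisfy

$$\Pr[\text{the urgent packet lies in }S]\ge\mu_k(\le k)-s/m-o(1). \tag{7}$$

*Step 3: such an urgent packet has level $k+1$.* An urgent packet in $S$ reaches every hidden round of the stage at or after the end of $I$. So its level in these rounds is at least $k+1$. The level is exactly $k+1$ unless one of two things happens.

First, $\tau_j$ may be within $\sqrt\Lambda\,w_k$ of the end of its $(k+1)$-block. This holds for an $O(\Lambda^{-1/2})$ fraction of the families.

Second, the packet may finish the stage after time $\tau_j+\sqrt\Lambda\,w_k$. It can then be close in a later stage $j'$ only if $(j'-j)m+1>\sqrt\Lambda$. So each packet has at most $1+O(B/\sqrt\Lambda)=o(B)$ stages in which it is close and finishes this late.

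Subtracting these two $o(1)$ terms from (7) proves the lemma. ∎
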